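\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\theorembodyfont{\rmfamily}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assum}{Assumption}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\rb}{{\rm b}}
\newcommand{\rmm}{{\rm m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}

\title{\LARGE \bf Generic Asymptotic Security against Pure Output-feedback Attacks\\ on Partially Observed Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study asks which sensors allow a Bayesian incident handler to secure a finite Markov decision process in the long run. The attacker and the defender read the same output and use pure strategies with unlimited memory. When the output is the state and different actions give different transitions, an attacker who is never identified is known to stop attacking. We extend this fact to hidden states under a finite-window condition, and we bound the number of attacks by a multiple of the increase in the defender's log-odds, up to a term with an exponential tail. We then classify all sensors. Unidentified attacks stop for almost every transition law if and only if every reading rules out at least one state. A nonconstant noise-free one-bit sensor meets this criterion, whereas full state measurement with packet loss does not. The frequency of unidentified attacks vanishes for almost every transition law if and only if the distribution of the reading depends on the state.
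\end{abstract}

\section{INTRODUCTION}

A defender who has a model of a control system can look for an intruder by comparing the measured behavior with the predicted one. Noise allows the intruder to escape this comparison for a while, and risk assessment needs to know whether she can escape it forever. Sasahara and Sandberg~\cite{SS21} studied this question through a signaling game on a finite Markov decision process. Their main theorem says that an attacker who keeps the defender's belief from converging to one departs from the benign action only finitely often. They call this property \emph{asymptotic security}. Their defender measures the entire state.

This study treats a defender who has only a coarse or noisy sensor. The argument of~\cite{SS21} then breaks down, because an attack need not change the distribution of the next reading. Moreover, the two hypotheses lead to different state estimates, and later attacks may cancel the traces of earlier ones. Our aim is to find the sensors for which asymptotic security survives. As in~\cite{SS21}, all spaces are finite, strategies are pure, and both players see the same signal.

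We obtain two results. First, a condition on a finite window of outputs implies asymptotic security, together with an exponential tail bound on the number of attacks that is uniform over time and strategies. The main theorem of~\cite{SS21} follows by taking full observation and a window of length one. Second, we classify the sensors. Asymptotic security holds for almost every transition law exactly when each reading excludes some state. Thus one noise-free bit is generically enough, however large the state space is. For every other sensor, an open set of systems admits infinitely many attacks that hardly move the belief. Even then, the frequency of unidentified attacks generically tends to zero, unless the sensor is independent of the state.

The journal version~\cite{SS24} of~\cite{SS21} develops the theory further and applies it to deception; to our knowledge, it also assumes an observed state. For observed states, perfectly covert randomized attacks are characterized in~\cite{Santi25}, and a square-root law for their gain is proved in~\cite{Santi26}. Deceptive planning against a partial observer is studied in~\cite{Karabag23,Ma24}. The closest work on hidden states decides whether two fixed hidden Markov chains can be distinguished~\cite{Chen14}, constructs monitors with exponentially small error~\cite{Kiefer16}, and treats related decision problems for memoryless strategies~\cite{Kiefer20}. In contrast, we need one guarantee for all pairs of strategies with unlimited memory, where attacks may be arbitrarily rare. Logarithmic bounds on the number of periods in which a Bayesian observer predicts badly are classical in reputation theory~\cite{FL92,Gossner11}. They count attacks only if every attack spoils the prediction, which fails here.

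Several tools are borrowed. We use the Hellinger affinity as in~\cite{Kakutani48} and finite-window separation as in~\cite{Kiefer16}. Generic rank is established from a single parameter value, as in~\cite{Allman09}. The frequency result uses Breiman's argument for empirical measures~\cite{Breiman60}, and the counterexample uses the covering mechanism behind blenders~\cite{BD96}.

Sec.~\ref{sec:model} sets up the game with a sensor. Sec.~\ref{sec:ana} states the tail bound and the classification. Sec.~\ref{sec:num} works out two examples and discusses the scope of the results, and Sec.~\ref{sec:conc} concludes.

\subsection*{Notation}
Distributions are row vectors, and $\one$ is the all-ones column vector. The set of finite words over $\mc{Y}$ is $\mc{Y}^*$, the empty word is $\emptyset$, and $y^k$ is the letter $y$ repeated $k$ times. A set of words is prefix-free if none of its elements is a proper prefix of another. Positivity and inequalities of vectors and matrices are entrywise. We write ${\rm logit}\,\pi:=\log(\pi/(1-\pi))$. All proofs are collected in the Appendix.

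\section{Modeling Using Signaling Games with Partial Observation}
\label{sec:model}

\subsection{Motivating Example}

Consider the water tank of~\cite{SS21}, whose controller may have been hijacked. Replace the level gauge by a float switch, which reports only whether the level exceeds a mark. The controller and the incident handler both read this switch. An improper command may raise the chance of crossing the mark from one hidden level and lower it from another. The attacker can then wait until the two effects cancel. A similar opportunity arises when an exact gauge is read over a lossy link. We ask whether such opportunities can be exploited indefinitely.

\subsection{System Description}

The states form the set $\mc{X}=\{1,\dots,n\}$ with $n\geq2$. The sets $\mc{A},\mc{R},\mc{Y}$ of actions, reactions, and readings are finite and nonempty, and $|\mc{A}|\geq2$. A \emph{transition law} is a family $P=(P_{a,r})$ of $n\times n$ row-stochastic matrices. The initial state $X_0$ has a publicly known distribution $\mu_0$. At step $k\geq1$, the sender chooses $A_k$, the receiver chooses $R_k$, and $X_k$ is drawn from row $X_{k-1}$ of $P_{A_k,R_k}$. A \emph{sensor} then emits $Y_k=y$ with probability $o_y(X_k)$.

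We regard $o_y$ as a column vector and discard readings with $o_y=0$. Put
\[
D_y:={\rm diag}(o_y),\qquad C_y:=\{x:o_y(x)>0\}.
\]

\begin{defin}{\bf (Sensor Classes)}
A sensor is \emph{exclusive} if $C_y\neq\mc{X}$ for every $y$. It is \emph{informative} if some $o_y$ is not a constant vector.
\end{defin}
Every exclusive sensor is informative. Every nonconstant deterministic function of the state is exclusive. The setting of~\cite{SS21} is $Y_k=X_k$.

Let $\mc{P}$ be the set of positive transition laws. It is an open convex subset of the affine space $\mc{H}$ of families of real matrices with unit row sums. The phrase ``almost every $P$'' refers to Lebesgue measure on $\mc{H}$, for which the transition laws outside $\mc{P}$ form a null set.

\subsection{Signaling Game Setup}

The sender's type $\theta$ is benign ($\rb$) or malicious ($\rmm$). The prior probability of the malicious type is $\pi_0\in(0,1)$. Each player knows the past readings and her own past moves. Under a pure strategy the latter are functions of the former, so a strategy profile consists of maps
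\[
\sigma^\rb,\sigma^\rmm:\mc{Y}^*\to\mc{A},\qquad \rho:\mc{Y}^*\to\mc{R}.
\]
A word $w$ is an \emph{attack word} if $\sigma^\rb(w)\neq\sigma^\rmm(w)$. The malicious action is thus compared with the benign action that enters Bayes' rule, which is also how we read the comparison in~\cite{SS21}. Let $N(w)$ be the number of proper prefixes of $w$ that are attack words. Then $N_k:=N(Y_{1:k})$ counts the attacks in the first $k$ steps, and $N_\infty:=\lim_kN_k$.

To restart the game after a history, we allow the two types different state distributions. A \emph{configuration} is a tuple $c=(\mu^\rb,\mu^\rmm,\sigma^\rb,\sigma^\rmm,\rho)$, where $\mu^\rb,\mu^\rmm$ are distributions on $\mc{X}$. It determines
\begin{equation}\label{eq:alpha}
\alpha^\theta_\emptyset:=\mu^\theta,\qquad
\alpha^\theta_{wy}:=\alpha^\theta_wP_{\sigma^\theta(w),\rho(w)}D_y .
\end{equation}
The probability of reading $w$ under type $\theta$ is $p^\theta(w):=\alpha^\theta_w\one$. When both probabilities are positive, the \emph{filters} at $w$ are $\alpha^\theta_w/p^\theta(w)$. The \emph{continuation} $c_w$ consists of these filters and the strategies $\sigma^\theta(w\,\cdot)$, $\rho(w\,\cdot)$.

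The game starts with $\mu^\rb=\mu^\rmm=\mu_0$. The receiver's belief $\pi_k$ in the malicious type is given by
\[
{\rm logit}\,\pi_k-{\rm logit}\,\pi_0=\ell_k:=\log\frac{p^\rmm(Y_{1:k})}{p^\rb(Y_{1:k})}.
\]
Below, $\Pr$ and ``almost surely'' refer to the malicious type. Our guarantees hold for all pure profiles, so the utilities need not be specified.

\section{Analysis}
\label{sec:ana}

We first define three levels of security. We then derive the strongest one from a finite-window condition, and finally determine what each sensor achieves generically.

\subsection{Definition of Security Levels}

The likelihood ratio $Z_k:=e^{-\ell_k}$ is a nonnegative supermartingale, because
\[
\mathbb{E}[Z_{k+1}|Y_{1:k}=w]=\sum_{y:\,p^\rmm(wy)>0}\frac{p^\rb(wy)}{p^\rmm(w)}\leq\frac{p^\rb(w)}{p^\rmm(w)}.
\]
Hence $Z_k$ has a finite limit, and $\pi_k$ converges to a limit $\pi_\infty>0$ almost surely. This standard fact makes Assumption~2 of~\cite{SS21} unnecessary. Utilities are called \emph{detection-averse} in~\cite{SS21} if $\pi_\infty<1$ almost surely at every equilibrium.

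\begin{defin}{\bf (Security Levels)}
For a given sensor, the transition law $P$ is
\begin{itemize}
\item \emph{secure on average} if $N_k/k\to0$ almost surely on $\{\pi_\infty<1\}$;
\item \emph{asymptotically secure} if $N_\infty<\infty$ almost surely on $\{\pi_\infty<1\}$;
\item \emph{uniformly secure} if there are $\kappa,K>0$, depending only on $P$ and the sensor, such that for all $t\in\RR$
\begin{equation}\label{eq:unif}
\Pr(\exists k\geq0:\ \ell_k\leq\kappa N_k-t)\leq Ke^{-t/2}.
\end{equation}
\end{itemize}
Each property is required for every $\mu_0$ and every pure profile.
\end{defin}
Each level implies the preceding one. Indeed, \eqref{eq:unif} makes $\sup_k(\kappa N_k-\ell_k)$ almost surely finite, and $\ell_k$ has a finite limit on $\{\pi_\infty<1\}$.

\subsection{Security from a Finite Window}

A configuration is \emph{admissible} if $\mu^\rb$ and $\mu^\rmm$ are supported in a common set $C_y$. Every continuation after a nonempty word is admissible. A configuration is \emph{$L$-silent} if $p^\rb=p^\rmm$ on $\mc{Y}^L$, and \emph{silent} if this holds for all $L$.

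\begin{assum}\label{as:win}
There is $L\geq1$ such that every admissible $L$-silent configuration has the following properties.
\begin{itemize}
\item[(i)] If $\mu^\rb=\mu^\rmm$, then $\emptyset$ is not an attack word.
\item[(ii)] $\alpha^\rb_w=\alpha^\rmm_w\neq0$ for some word $w$ with $|w|\leq L$.
\end{itemize}
\end{assum}
Part (i) says that an attack launched from a common state estimate becomes visible within $L$ steps, whatever the players do next. Part (ii) says that the estimates of a silent configuration can merge. Only finitely many truncated strategies are involved, and $P$ may have zero entries.

If $Y_k=X_k$, admissibility forces $\mu^\rb=\mu^\rmm$ to be a point mass. Then (ii) holds with $w=\emptyset$, and (i) with $L=1$ is Assumption~1 of~\cite{SS21}.

Let $\mc{W}_j$ be the set of words $w$ with $N(w)=j$ that have no proper prefix with this property. The affinity of the two hypotheses at the $j$th attack is
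\[
B_j(c):=\sum_{w\in\mc{W}_j}\sqrt{p^\rb(w)p^\rmm(w)}.
\]

\begin{lem}\label{lem:aff}
Under Assumption~\ref{as:win}, there are $\kappa,K_0>0$ such that $B_j(c)\leq K_0e^{-\kappa j}$ for all configurations $c$ and all $j\geq0$.
\end{lem}
The decay is measured in attacks rather than in time, so waiting between attacks does not help. This gives the first result.

\begin{theorem}\label{thm:win}
Under Assumption~\ref{as:win}, $P$ is uniformly secure. In particular, at every pure equilibrium with detection-averse utilities, the malicious and benign actions almost surely differ at only finitely many steps.
\end{theorem}
Theorem~\ref{thm:win} contains~\cite[Theorem~2]{SS21}. It also bounds the transient. For a threshold $\bar\pi\in(\pi_0,1)$, put $\bar\ell:={\rm logit}\,\bar\pi-{\rm logit}\,\pi_0$. Taking $t=\kappa j-\bar\ell$ in~\eqref{eq:unif} yields
\[
\Pr(\exists k:\ N_k\geq j,\ \pi_k\leq\bar\pi)\leq Ke^{(\bar\ell-\kappa j)/2}.
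\]

{\it Remark:} The order $\bar\ell$ for the number of attacks cannot be lowered. For $P\in\mc{P}$, choose $\beta>0$ with $P_{a,r}\leq e^\beta P_{a',r}$ for all $a,a',r$. Then~\eqref{eq:alpha} gives $\ell_k\leq\beta N_k$, so $\lfloor\bar\ell/\beta\rfloor$ attacks never push the belief above $\bar\pi$.

\subsection{Classification of Sensors}

The generic results rest on the following algebraic fact.

\begin{lem}\label{lem:rank}
Let $W$ be a real vector space of dimension $d\geq1$, let $g\in W\setminus\{0\}$, and let $a_{1:L},a'_{1:L}\in\mc{A}^L$. For linear operators $(Q_a)_{a\in\mc{A}}$ on $W$ and $1\leq k\leq L$, put
\[
U_k:=Q_{a_1}\cdots Q_{a_k},\qquad V_k:=Q_{a'_1}\cdots Q_{a'_k}.
\]
Each of the following holds for some choice of the operators.
\begin{itemize}
\item[(a)] If $L\geq d$, then $U_1g,\dots,U_dg$ span $W$.
\item[(b)] If $a_k\neq a'_k$ for at least $4d$ indices, then the pairs $(U_kg,V_kg)$ span $W\times W$.
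\item[(c)] If $a_1\neq a'_1$ and $L\geq4d^2$, then the vectors $(U_k-V_k)g$ span $W$.
\end{itemize}
\end{lem}
We apply Lemma~\ref{lem:rank} along a run of identical readings, where feedback strategies reduce to action sequences.

\begin{lem}\label{lem:excl}
For an exclusive sensor, Assumption~\ref{as:win} holds with $L=4n^2$ for all $P\in\mc{P}$ outside the zero set of a nonzero polynomial on $\mc{H}$.
\end{lem}

For the other informative sensors, a weaker property holds. Call a configuration \emph{calm} if it has no attack word.

\begin{lem}\label{lem:calm}
Let the sensor be informative and not exclusive. For almost every $P\in\mc{P}$, every silent configuration has a calm continuation.
\end{lem}

The obstruction to asymptotic security is a state estimate at which two actions have the same effect. The next lemma shows that the filter can approach such an estimate on an open set of systems. Fix a reaction $r$ and two actions, named $0$ and $1$, and write $P_i:=P_{i,r}$.

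\begin{lem}\label{lem:blind}
Suppose $C_{\bar y}=\mc{X}$ for some $\bar y$. For a word $v=v_1\cdots v_k$ over $\{0,1\}$, put $Q_v:=P_{v_1}D_{\bar y}\cdots P_{v_k}D_{\bar y}$. There is a nonempty open set $\mc{O}\subset\mc{P}$ such that every $P\in\mc{O}$ has a distribution $\mu^*$ with the following properties.
\begin{itemize}
\item[(i)] $\mu^*P_0=\mu^*P_1$.
\item[(ii)] For each neighborhood of $\mu^*$, there is $v$ such that $\mu Q_v/(\mu Q_v\one)$ lies in it for all distributions $\mu$.
\end{itemize}
\end{lem}

These lemmas lead to the main result.

\begin{theorem}\label{thm:main}
Fix $\mc{X},\mc{A},\mc{R}$ and a sensor.
\begin{itemize}
\item[1)] If the sensor is exclusive, then every $P$ in an open subset of $\mc{P}$ of full measure is uniformly secure.
\item[2)] If the sensor is not exclusive, then there is a nonempty open set $\mc{O}\subset\mc{P}$ with the following property. For every $P\in\mc{O}$, $\mu_0$, and $\varepsilon>0$, some pure profile satisfies
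\[
N_\infty=\infty\quad\text{and}\quad\sup_k|\ell_k|\leq\varepsilon\quad{\rm a.s.}
\]
\item[3)] If the sensor is informative, then almost every $P$ is secure on average. Otherwise no $P$ is.
\end{itemize}
In particular, almost every $P$ is asymptotically secure if and only if the sensor is exclusive.
\end{theorem}
The exceptional sets in 1) and 3) do not depend on the strategies. The guarantees therefore cover an attacker who knows $P$ and designs her strategy for it. Whether asymptotic security is generic is decided by the zero pattern of the sensor alone.

\section{Numerical Examples and Discussion}
\label{sec:num}

\subsection{Numerical Examples}

In both examples $\mc{A}=\{0,1\}$, and the reaction does not affect the transitions.

First, take a tank with three levels and
\[
P_0=\frac1{10}\begin{bmatrix}6&3&1\\3&4&3\\2&5&3\end{bmatrix},\quad
P_1=\frac1{10}\begin{bmatrix}2&5&3\\1&7&2\\1&3&6\end{bmatrix}.
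\]
The switch reads ``high'' at level 3 and ``low'' otherwise. From level 3, the two actions give ``high'' with probabilities $0.3$ and $0.6$. From the estimate $(s,1-s,0)$, the probabilities are $0.3-0.2s$ and $0.2+0.1s$. They agree only at $s=1/3$, where an attack is invisible in the next reading.

At that estimate, the reading ``low'' gives the vector $(12,11,0)/30$ under action $0$ and $(4,19,0)/30$ under action $1$. Depending on the second action, the word ``low, high'' has probability $45/300$ or $58/300$ in the first case, and $61/300$ or $50/300$ in the second. No choice makes them equal, so Assumption~\ref{as:win}(i) holds with $L=2$. Part (ii) holds with the word ``high'', which reveals the level. The system is uniformly secure.

Second, take two states and
\[
P_0=\frac14\begin{bmatrix}3&1\\1&3\end{bmatrix},\quad
P_1=\frac14\begin{bmatrix}1&3\\3&1\end{bmatrix}.
\]
With full observation, this system is uniformly secure. Now let each measurement be replaced by the reading ``lost'' with an arbitrarily small fixed positive probability. Let the benign sender always play $0$.

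After $i$ consecutive losses, the filter is $(1/2+\xi,1/2-\xi)$ with $|\xi|\leq2^{-i-1}$. Playing $1$ instead of $0$ then changes the logarithm of each predicted state probability by at most $4|\xi|\leq2^{1-i}$. Let the attacker wait for $i_0+j$ consecutive losses before her $j$th attack. She attacks infinitely often almost surely, while~\eqref{eq:alpha} gives $|\ell_k|\leq2^{1-i_0}$ for all $k$. Theorem~\ref{thm:main} shows that such behavior does not require the symmetry of this example.

\subsection{Discussion: Scope of the Guarantees}

Pure strategies are needed for the finiteness of $N_\infty$, even with full observation. Suppose that the next state depends only on the action and has full support. Let the attacker deviate from a constant benign action at step $k$ with probability $1/k$, independently and privately. She deviates infinitely often. However, the squared Hellinger distances between the one-step laws are summable, so the two output laws are equivalent by Kakutani's theorem~\cite{Kakutani48}. Our results do not cover private randomization, or an attacker who sees the hidden state while the defender does not.

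Three further limits should be noted. A prescribed pattern of zero transitions is not generic, so such systems must be checked through Assumption~\ref{as:win}. The constants in~\eqref{eq:unif} come from compactness and are not explicit. Finally, the negative statements concern what an attacker is able to do. We do not claim that those profiles are equilibria for given utilities.

\section{Conclusion}
\label{sec:conc}

Asymptotic security against pure output-feedback attacks has been extended to partially observed finite systems and made quantitative. It holds for almost every transition law precisely when each reading excludes a state. Every informative sensor generically gives security on average. Explicit constants, and the rate at which the attack frequency decays for nonexclusive sensors, remain open.

\appendices
\section{Proofs}

\begin{proof}
\emph{Proof of Lemma~\ref{lem:aff}:}
Let $\gamma_j$ be the supremum of $B_j$ over admissible configurations. Since $\mc{W}_j$ is prefix-free, the Cauchy--Schwarz inequality gives $\gamma_j\leq1$. Splitting a word at the $i$th attack gives $\gamma_{i+j}\leq\gamma_i\gamma_j$. Splitting after the first reading gives $B_j(c)\leq\gamma_{j-1}$ for every configuration and $j\geq1$. It therefore suffices to show that $\gamma_j<1$ for some $j$.

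Suppose not, and choose admissible configurations $c^j$ with $B_j(c^j)\to1$. Below, $p^\theta$, $\alpha^\theta$, $N$, and $\mc{W}_j$ refer to $c^j$.

\emph{Step 1: the laws are close before the $j$th attack.}
Put $s_j:=\sum_{w\in\mc{W}_j}\min\{p^\rb(w),p^\rmm(w)\}$ and $\varepsilon_j:=2-2s_j$. The Cauchy--Schwarz inequality gives $B_j(c^j)^2\leq s_j(2-s_j)$, so $\varepsilon_j\to0$.

Let $E_j$ be the set of infinite reading sequences with no prefix in $\mc{W}_j$. Writing $p^\theta$ also for the law of the infinite sequence, we have
\[
\sum_{w\in\mc{W}_j}|p^\rb(w)-p^\rmm(w)|+p^\rb(E_j)+p^\rmm(E_j)=\varepsilon_j .
\]
If $N(v)<j$, the cylinder of $v$ is a union of cylinders of words in $\mc{W}_j$ and a subset of $E_j$. Hence every prefix-free set $\mc{V}$ on which $N<j$ satisfies
\begin{equation}\label{eq:close}
\sum_{v\in\mc{V}}|p^\rb(v)-p^\rmm(v)|\leq\varepsilon_j .
\end{equation}

\emph{Step 2: the filters nearly merge.}
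Pass to a subsequence along which the set $C_y$ witnessing admissibility is fixed, the strategies on words of length at most $L$ are fixed, and the initial distributions converge. By~\eqref{eq:close} with $\mc{V}=\mc{Y}^L$, the limit is $L$-silent. Assumption~\ref{as:win}(ii) gives a fixed word $w$ with $|w|\leq L$ such that
\begin{equation}\label{eq:merge}
\|\alpha^\rb_w-\alpha^\rmm_w\|_1\to0,\qquad p^\rmm(w)\to p_*>0 .
\end{equation}

\emph{Step 3: the next attack is visible.}
Let $j>2L$. Let $\mc{U}$ be the set of first attack words from $w$ on, that is, the attack words with prefix $w$ that have no proper prefix of this kind. This set is prefix-free. Every sequence outside $E_j$ that starts with $w$ has a prefix in $\mc{U}$, so
\[
\sum_{v\in\mc{U}}p^\rmm(v)\geq p^\rmm(w)-\varepsilon_j .
\]
Between $w$ and $v\in\mc{U}$, both types apply the same nonnegative matrix $M_v$, and $\sum_{v\in\mc{U}}M_v\one\leq\one$. Thus
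\[
\sum_{v\in\mc{U}}\|\alpha^\rb_v-\alpha^\rmm_v\|_1\leq\|\alpha^\rb_w-\alpha^\rmm_w\|_1 .
\]

Consider the admissible configurations that have equal initial distributions and an attack at $\emptyset$. By Assumption~\ref{as:win}(i) and compactness, their two laws on $\mc{Y}^L$ are at $1$-norm distance at least some $\delta>0$. Replacing $\alpha^\rb_v$ by $\alpha^\rmm_v$ changes the vector $(p^\rb(vz))_{z\in\mc{Y}^L}$ by at most $\|\alpha^\rb_v-\alpha^\rmm_v\|_1$ in that norm. Therefore, for $v\in\mc{U}$,
\[
\sum_{z\in\mc{Y}^L}|p^\rb(vz)-p^\rmm(vz)|\geq\delta p^\rmm(v)-\|\alpha^\rb_v-\alpha^\rmm_v\|_1 .
\]
The words $vz$ form a prefix-free set on which $N\leq2L<j$. Summing over $v$ and using~\eqref{eq:close}, we obtain
\[
\varepsilon_j\geq\delta(p^\rmm(w)-\varepsilon_j)-\|\alpha^\rb_w-\alpha^\rmm_w\|_1 .
\]
By~\eqref{eq:merge}, the limit reads $0\geq\delta p_*$, a contradiction.
\end{proof}

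\vspace{3mm}
\begin{proof}
\emph{Proof of Theorem~\ref{thm:win}:}
By Jensen's inequality, $\sqrt{Z_k}$ is a nonnegative supermartingale. Apply the maximal inequality after each $w\in\mc{W}_j$ with $p^\rmm(w)>0$, and sum with weights $p^\rmm(w)$. For every $s>0$, this gives
\[
\Pr(\exists k:\ N_k=j,\ \sqrt{Z_k}\geq s)\leq B_j(c)/s,
\]
where $c$ is the initial configuration. Take $s=e^{(t-\kappa j)/2}$ and sum over $j\geq0$. Lemma~\ref{lem:aff} yields~\eqref{eq:unif} with $K=K_0/(1-e^{-\kappa/2})$. The statement on equilibria follows because uniform security implies asymptotic security.
\end{proof}

\vspace{3mm}
The next three proofs use a counting fact.
\begin{itemize}
\item[(G)] If two sequences of length $L\geq4d^2$ differ at fewer than $4d$ indices, then they agree at $d$ consecutive indices.
\end{itemize}
Otherwise there are at most $4d$ runs of agreement, each of length at most $d-1$, and $L\leq4d-1+4d(d-1)<4d^2$.

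\vspace{3mm}
\begin{proof}
\emph{Proof of Lemma~\ref{lem:rank}:}
Choose a basis in which $g=\one$, and put $Q:={\rm diag}(1,\dots,d)$. Any $d$ vectors $Q^kg$ with distinct $k$ are independent. Indeed, by Descartes' rule of signs, a nonzero polynomial with at most $d$ terms cannot have $d$ positive roots. Taking $Q_a=Q$ for all $a$ proves (a).

Label the actions by distinct integers $\iota(a)$, and put
\[
q_0:=0,\qquad q_k:=\sum_{i\leq k}\bigl(\iota(a'_i)-\iota(a_i)\bigr).
\]
Then $q_k\neq q_{k-1}$ exactly when $a_k\neq a'_k$. For $Q_a=t^{\iota(a)}Q$ with $t>0$, the pair $(U_kg,V_kg)$ is a positive multiple of
\begin{equation}\label{eq:cols}
(Q^kg,\ t^{q_k}Q^kg).
\end{equation}

(b) The sequence $q_1,\dots,q_L$ changes value at least $4d-1$ times. Choose disjoint index sets $I,J$ of size $d$ carrying its smallest and its largest values, respectively. If $\max_Iq=\min_Jq$, then all but at most $2d-2$ terms are equal, which allows at most $4d-4$ changes. Hence $\max_Iq<\min_Jq$.

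Expand the determinant of the columns~\eqref{eq:cols}, $k\in I\cup J$, along the lower $d$ rows. The highest power of $t$ arises only when these rows are matched with $J$. Its coefficient is
\[
\pm\det(Q^kg)_{k\in I}\,\det(Q^kg)_{k\in J}\neq0 .
\]
Thus the determinant is nonzero for some $t>0$.

(c) If $q_k\neq0$ for at least $d$ indices, take $t=2$. At these indices $(U_k-V_k)g$ is a nonzero multiple of $Q^kg$, and the claim follows.

Otherwise $d\geq2$, because $q_1\neq0$, and the sequences differ at no more than $2d-2$ indices. By (G), they agree at $j+1,\dots,j+d$ for some $j$, and $j\geq1$ since $a_1\neq a'_1$. Now let the entries of all $Q_a$ be free variables. For $1\leq i\leq d$,
\[
(U_{j+i}-V_{j+i})g=(U_j-V_j)Q_{a_{j+1}}\cdots Q_{a_{j+i}}g .
\]
The determinant of these $d$ vectors is $\det(U_j-V_j)$ times a polynomial that is nonzero by (a).

We use Borel's theorem~\cite{Borel83}: for $d\geq2$, the values of a nontrivial free-group word on tuples in ${\rm SL}_d(\mathbb{C})$ are Zariski dense in ${\rm SL}_d(\mathbb{C})$. The word $V_j^{-1}U_j$ is nontrivial because $a_1\neq a'_1$. The matrices without eigenvalue one form a nonempty Zariski open subset of ${\rm SL}_d(\mathbb{C})$, so the word takes a value there. Hence $\det(U_j-V_j)$ is a nonzero polynomial. The product of the two polynomials is nonzero at some real point.
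\end{proof}

\vspace{3mm}
\begin{proof}
\emph{Proof of Lemma~\ref{lem:excl}:}
Fix $y$, and put $W:=\RR^{C_y}$, $d:=|C_y|$, and $g:=\one\in W$. Let $Q_{a,r}$ be the $C_y\times C_y$ block of $P_{a,r}D_y$. For sequences $(a_k,a'_k,r_k)$, form $U_k$ and $V_k$ with the factors $Q_{a_k,r_k}$ and $Q_{a'_k,r_k}$.

As $P$ ranges over $\mc{H}$, these blocks take arbitrary values, since a column outside $C_y$ can restore the row sums. In particular, they can equal the operators of Lemma~\ref{lem:rank}, independently of $r$. Each spanning property in that lemma is the nonvanishing of a polynomial in $P$, namely a sum of squared minors, and this polynomial is therefore nonzero on $\mc{H}$. There are finitely many readings and sequences of length at most $L=4n^2$. Outside the zero set of the product of the corresponding polynomials, (a)--(c) hold for all of them.

Let $P\in\mc{P}$ be such a law, and take an $L$-silent configuration supported in $C_y$. Let $a_k,a'_k,r_k$ be the values of $\sigma^\rb,\sigma^\rmm,\rho$ at $y^{k-1}$. Restricted to $C_y$, we have $\alpha^\rb_{y^k}=\mu^\rb U_k$ and $\alpha^\rmm_{y^k}=\mu^\rmm V_k$. Silence gives
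\begin{equation}\label{eq:lin}
\mu^\rb U_kg=\mu^\rmm V_kg,\qquad1\leq k\leq L .
\end{equation}
If $\mu^\rb=\mu^\rmm$ and $a_1\neq a'_1$, then (c) forces $\mu^\rb=0$, which is impossible. This proves (i).

By (b) and~\eqref{eq:lin}, the action sequences differ at fewer than $4d$ indices. By (G), they agree at $j+1,\dots,j+d$ for some $j\geq0$. Then $\alpha^\rb_{y^j}-\alpha^\rmm_{y^j}$ annihilates the basis that (a) provides for this stretch, so it is zero. Since $P$ is positive, $\alpha^\rmm_{y^j}\neq0$. This proves (ii).
\end{proof}

\vspace{3mm}
\begin{proof}
\emph{Proof of Lemma~\ref{lem:calm}:}
For $P\in\mc{P}$, all words have positive probability under both types, so all continuations exist. Continuations of a silent configuration are silent.

\emph{Step 1: a finite set of filter pairs.}
Take $\bar y$ with $C_{\bar y}=\mc{X}$. Put $D:=D_{\bar y}$, $Q_{a,r}:=P_{a,r}D$, and $f:=D^{-1}\one$. On $\mc{H}$, the only constraints on these matrices are $Q_{a,r}f=\one$.

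The span of the vectors $o_y$ contains $\one$ and a nonconstant vector. Hence it contains a vector $h$ that is a multiple of neither $\one$ nor $o_{\bar y}$. Then $g:=D^{-1}h$ is a multiple of neither $f$ nor $\one$. Choose a subspace $W$ of dimension $d:=n-1$ that contains $g$ but neither $f$ nor $\one$. Every operator on $W$ extends to $\RR^n$ by $f\mapsto\one$.

Let $L=4n^2$. By Lemma~\ref{lem:rank} and the polynomial argument in the preceding proof, almost every $P$ has the following properties for all sequences $(a_k,a'_k,r_k)_{k\leq L}$.
\begin{itemize}
\item[(a$'$)] $\one,U_1g,\dots,U_dg$ span $\RR^n$.
\item[(b$'$)] If at least $4d$ actions differ, then $(\one,0)$, $(0,\one)$, and the pairs $(U_kg,V_kg)$ span $\RR^{2n}$.
\item[(c$'$)] If $a_1\neq a'_1$, then $\one$ and the vectors $(U_k-V_k)g$ span $\RR^n$.
\end{itemize}
In case (b$'$), at most one pair of distributions solves~\eqref{eq:lin}. In case (c$'$), at most one pair of equal distributions does. Let $\mc{F}$ be the finite set of all these pairs.

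A silent configuration satisfies~\eqref{eq:lin} for its moves along $\bar y^L$. Indeed, $\mu^\rb U_kg=\alpha^\rb_{\bar y^{k-1}}P_{a_k,r_k}h$ is a linear combination of the numbers $p^\rb(\bar y^{k-1}y)$, $y\in\mc{Y}$, and $\mu^\rmm V_kg$ is the same combination for $p^\rmm$.

\emph{Step 2: persistent attacks create a cycle.}
Let $c$ be silent with no calm continuation. We claim that the filter pair at some word belongs to $\mc{F}$. If at least $4d$ actions differ along $\bar y^L$, the empty word works. Otherwise (G) and (a$'$) show that the filters coincide at some $\bar y^j$. Take a shortest attack word with prefix $\bar y^j$, which exists by hypothesis. The filters still coincide there, so case (c$'$) applies to the continuation. This proves the claim.

The claim applies to every continuation of $c$. Hence some infinite reading sequence has infinitely many attacks and infinitely many visits to $\mc{F}$. Since $\mc{F}$ is finite, there are words $w,z$ and a proper prefix $z'$ of $z$ such that the filter pairs at $w$ and $wz$ are equal and $wz'$ is an attack word.

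\emph{Step 3: cycles are not generic.}
Fix $z$, $z'$, and the actions and reactions used between $w$ and $wz$. There are countably many such data. Let $M^\theta$ be the product of the factors in~\eqref{eq:alpha} over this stretch, and let $y$ be the last letter of $z$. The columns of $M^\theta$ in $C_y$ are positive, and the other columns vanish.

The type-$\theta$ filter at $w$ is a left eigenvector of $M^\theta$ with a positive eigenvalue. It is thus the normalized Perron vector of the $C_y\times C_y$ block. The Perron root of a positive matrix is simple~\cite{Seneta}, so this vector is a real-analytic function of $P\in\mc{P}$. Propagating the two Perron vectors along $z'$ and normalizing gives analytic functions $\nu^\rb(P),\nu^\rmm(P)$ that depend only on the fixed data.

Let $a\neq a'$ and $r$ be the moves at $wz'$, and take a nonconstant $o_{y^*}$. Silence requires
\[
\nu^\rb(P)P_{a,r}o_{y^*}-\nu^\rmm(P)P_{a',r}o_{y^*}=0 .
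\]
The left side is not identically zero on $\mc{P}$. To see this, let all rows of $P_{a,r}$ equal $\nu$ and all rows of $P_{a',r}$ equal $\nu'$, where $\nu,\nu'$ are positive distributions with $\nu o_{y^*}\neq\nu'o_{y^*}$. A nonzero real-analytic function on a connected open set has a null zero set. Removing countably many null sets excludes all cycles, and hence the configuration $c$.
\end{proof}

\vspace{3mm}
\begin{proof}
\emph{Proof of Lemma~\ref{lem:blind}:}
Order the states so that $D:=D_{\bar y}={\rm diag}(\omega_1,\dots,\omega_n)$ has $0<\omega_1\leq\dots\leq\omega_n$. Let $S$ be the permutation matrix with $S_{i,i+1}=1$, indices being taken modulo $n$. Let $u_1,\dots,u_n$ be the unit row vectors. Let $\Pi$ be the orthogonal projection onto the space $E$ of row vectors with zero sum, and let $\|\cdot\|$ be the Euclidean norm.

For small $\lambda\geq0$, define stochastic matrices as follows. If $D$ is not scalar, put
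\[
P_0:=(1-\lambda)S+\lambda S^2,\qquad P_1:=I .
\]
If $D$ is scalar, put
\[
P_0:=S,\qquad P_1:=(1-\lambda)I+\lambda\one u_1 .
\]

\emph{Step 1: small moves in all directions.}
At $\lambda=0$, we have $Q_0=F:=SD$ and $Q_1=D$. Let $\Gamma$ be the semigroup they generate, modulo positive scalars. Both $F^n$ and $\prod_{j=0}^{n-1}F^jDF^{-j}$ equal $(\det D)I$. Hence $\Gamma$ is a group, and it contains $S$.

Call a nonempty word $v$ \emph{null} if $Q_v$ is scalar at $\lambda=0$. Up to a positive factor, such a word has
\[
Q_v=I+\lambda H_v+O(\lambda^2).
\]
Put $\tau_v:=\Pi(\one^{\sf T}H_v)$, and let $\mc{T}$ be the closure of the set of positive multiples of all $\tau_v$.

Let $G\in\Gamma$, and let $v',v''$ be nonempty words representing $G,G^{-1}$. If $v$ is null, then $v'v^kv''$ is null with first-order term $kGH_vG^{-1}+H_{v'v''}$. Dividing by $k$ and letting $k\to\infty$ gives
\begin{equation}\label{eq:conj}
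\Pi(\one^{\sf T}GH_vG^{-1})\in\mc{T}.
\end{equation}

We claim that $\Pi u_i\in\mc{T}$ for all $i$. If $D$ is scalar, the one-letter word $1$ is null with $H_1=\one u_1-I$. Taking $G=S^j$ in~\eqref{eq:conj} proves the claim.

If $D$ is not scalar, then $Q_0=(I+\lambda(S-I))F$. The word $0^n$ is null, with
\[
H_{0^n}=H'-nI,\qquad H':=\sum_{j=0}^{n-1}F^jSF^{-j}.
\]
The matrix $H'$ is positive at the positions $(i,i+1)$ and zero elsewhere. Conjugation by $D^k$ multiplies these entries by $(\omega_i/\omega_{i+1})^k$. As $k\to\infty$, the entry $(n,1)$ diverges and all others stay bounded. Taking $G=S^jD^k$ in~\eqref{eq:conj} and rescaling gives $\Pi(u_1S^{-j})\in\mc{T}$, as claimed.

Every unit vector $z\in E$ has $\max_i\langle z,\Pi u_i\rangle=\max_iz_i>0$. By compactness and approximation, there are null words $v^{(1)},\dots,v^{(n)}$ and $\eta>0$ such that $\tau_i:=\tau_{v^{(i)}}$ satisfy
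\[
\max_i\langle z,\tau_i\rangle\geq\eta\|z\|,\qquad z\in E .
\]
With $T:=\max_i\|\tau_i\|$, it follows that
\[
\min_i\|z-\tau_i\|^2\leq\|z\|^2-2\eta\|z\|+T^2 .
\]
The right side is convex in $\|z\|$. Thus every $R>\max\{T,T^2/(2\eta)\}$ satisfies
\begin{equation}\label{eq:cover}
\max_{z\in E,\,\|z\|\leq R}\ \min_i\|z-\tau_i\|<R .
\end{equation}

\emph{Step 2: a robust covering.}
For positive row vectors, use the scale-invariant coordinate $z(\mu):=\Pi\log\mu$. The linear map $\mu\mapsto(\mu(P_0-P_1),\mu\one)$ into $E\times\RR$ is invertible at $(P_0,P_1)=(S,I)$. For nearby stochastic pairs, (i) therefore has a unique normalized solution $\mu^*$. It depends smoothly on the pair and is uniform at $(S,I)$. Hence $\|z(\mu^*)\|\leq R_0\lambda$ for some $R_0$ and all small $\lambda$.

Fix $R>R_0$ satisfying~\eqref{eq:cover}. Let $\mc{B}$ be the compact set of positive distributions with $\|z(\mu)\|\leq R\lambda$. For small $\lambda>0$ and $\mu\in\mc{B}$, the vector $\mu Q_{v^{(i)}}^{-1}$ is positive, and
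\[
z\bigl(\mu Q_{v^{(i)}}^{-1}\bigr)=z(\mu)-\lambda\tau_i+O(\lambda^2)
\]
uniformly on $\mc{B}$. By~\eqref{eq:cover}, we can fix $\lambda>0$ such that
\begin{itemize}
\item $\mu^*$ is an interior point of $\mc{B}$;
\item for each $\mu\in\mc{B}$, some $\mu Q_{v^{(i)}}^{-1}$ is a positive multiple of an interior point of $\mc{B}$.
\end{itemize}
Keep $\mc{B}$ and the words fixed. By compactness, both properties persist on an open neighborhood of $(P_0,P_1)$ among stochastic pairs. Let $\mc{O}$ be the set of $P\in\mc{P}$ whose pair lies in this neighborhood. It is open, and it is nonempty because positive pairs are dense.

\emph{Step 3: approaching $\mu^*$.}
Let $P\in\mc{O}$. Iterating the second property from $\mu^*$ gives arbitrarily long words $v$ such that $\mu^*$ is proportional to $\mu Q_v$ for some $\mu\in\mc{B}$. Now $Q_0$ and $Q_1$ are positive. By Birkhoff's theorem~\cite[Chap.~3]{Seneta}, a positive matrix maps the distributions into a set of finite diameter in Hilbert's projective metric, and it contracts this metric by a factor less than one. Thus the normalized image of all distributions under $Q_v$ has diameter tending to zero as $|v|\to\infty$. This image contains $\mu^*$, which proves (ii).
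\end{proof}

\vspace{3mm}
\begin{proof}
\emph{Proof of Theorem~\ref{thm:main}:}
Part 1) follows from Lemma~\ref{lem:excl} and Theorem~\ref{thm:win}.

\emph{Part 2).}
Take $\mc{O}$ from Lemma~\ref{lem:blind}, and let $\rho\equiv r$. Let the benign sender follow a fixed sequence over $\{0,1\}$ in which every finite word occurs infinitely often. Put $\varepsilon_j:=2^{-j}\varepsilon$. After $j-1$ attacks, the malicious sender copies the benign one until the benign action is $0$ and her own filter $\nu$ satisfies
\begin{equation}\label{eq:trigger}
e^{-\varepsilon_j}\nu P_0\leq\nu P_1\leq e^{\varepsilon_j}\nu P_0 .
\end{equation}
At that step she plays $1$. Multiplication by nonnegative matrices preserves entrywise inequalities, so induction in~\eqref{eq:alpha} gives $e^{-\varepsilon}\alpha^\rb_w\leq\alpha^\rmm_w\leq e^{\varepsilon}\alpha^\rb_w$ for all $w$. Hence $|\ell_k|\leq\varepsilon$ for all $k$.

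Since $\mu^*P_0=\mu^*P_1>0$, condition~\eqref{eq:trigger} holds on a neighborhood of $\mu^*$. Take the word $v$ that Lemma~\ref{lem:blind} provides for it. After the $(j-1)$th attack, the benign sequence contains infinitely many disjoint blocks $v0$. If all readings during the part $v$ of such a block equal $\bar y$, then the $j$th attack has occurred by the end of the block. Given the past, these readings have probability at least $(\min_xo_{\bar y}(x))^{|v|}>0$. Hence the $j$th attack occurs almost surely, and $N_\infty=\infty$ by induction.

\emph{Part 3).}
If the sensor is not informative, the law of the readings does not depend on the actions. The belief is then constant even if the sender attacks at every step. Exclusive sensors are covered by 1). In the remaining case, take $P\in\mc{P}$ as in Lemma~\ref{lem:calm}.

The configurations form a compact metrizable space in the product topology. Since $P$ is positive, the maps $c\mapsto c_y$ and $c\mapsto p^\theta(y)$ are continuous, and $p^\theta(y)\geq\eta$ for a constant $\eta>0$. Let $c(k)$ be the continuation after $Y_{1:k}$. This is a Markov chain whose transition operator
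\[
(\mc{K}\varphi)(c)=\sum_yp^\rmm(y)\varphi(c_y)
\]
preserves continuity.

Apply the strong law to the bounded martingale differences $\varphi(c(k+1))-(\mc{K}\varphi)(c(k))$, for $\varphi$ in a countable dense set of continuous functions. It follows that, almost surely, every weak limit point $\zeta$ of the empirical distributions of $c(0),\dots,c(k-1)$ is invariant for $\mc{K}$.

Put $\Delta(c):=\max_y|p^\rb(y)-p^\rmm(y)|$. As in~\cite{SS21}, the conditional Borel--Cantelli lemma~\cite[Theorem~4.3.4]{Durrett} shows that $\Delta(c(k))\to0$ almost surely on $\{\pi_\infty<1\}$. Indeed, whenever $\Delta(c(k))>s>0$, the event $|Z_{k+1}/Z_k-1|>s$ has conditional probability at least $\eta$. If the former occurs infinitely often, then almost surely so does the latter. This is incompatible with a finite positive limit of $Z_k$.

On $\{\pi_\infty<1\}$, every limit point thus satisfies $\int\Delta\,d\zeta=0$. Invariance gives $\int\mc{K}^k\Delta\,d\zeta=0$ for all $k$. Since all words have positive probability, $\zeta$-almost every $c$ has $\Delta(c_w)=0$ for all $w$, and is therefore silent.

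The set $\mc{G}$ of calm configurations is closed and absorbing. Let $\chi$ be its indicator. Invariance gives
\[
\zeta(\mc{G})=\zeta(\mc{G})+\int_{\mc{G}^{\rm c}}\mc{K}^k\chi\,d\zeta\qquad\text{for all }k .
\]
By Lemma~\ref{lem:calm}, each silent $c$ has $(\mc{K}^k\chi)(c)>0$ for some $k$. Hence $\zeta(\mc{G})=1$.

Finally, $N_k/k$ is the empirical mean of the indicator of $\{\sigma^\rb(\emptyset)\neq\sigma^\rmm(\emptyset)\}$. This indicator is continuous and vanishes on $\mc{G}$. Every subsequence of the empirical distributions has a limit point, so $N_k/k\to0$ almost surely on $\{\pi_\infty<1\}$.

The final equivalence follows from 1) and 2), since a nonempty open set has positive measure.
\end{proof}

\end{document}
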